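# On Proving Copyright Protection with One Use of Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

> *"[I]f by some magic a man who had never known it were to compose anew Keats's Ode on a Grecian Urn, he would be an 'author' …"* — U.S. 2nd Circuit Opinion, Sheldon v. Metro-Goldwyn Pictures Corp., 1936.

**Abstract.** Vyas, Kakade and Barak showed that two generative models trained on disjoint data can be merged into one *near access-free* model, with a guarantee governed by their total variation or Hellinger distance. We give a simpler proof of this theorem, for the same algorithm and with the same constants. The original argument bounds one KL divergence by adding a second, invoking its nonnegativity, and evaluating the sum. We instead compute the mean of the likelihood ratio, from which the safe model cancels. This single line also proves the bound for the larger Rényi divergence of order two. We include short proofs of the accompanying guarantees on model quality and black-box sampling.

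## 1 Introduction

A generative model trained on a copyrighted work $C$ may reproduce it. Vyas, Kakade and Barak [VKB23] proposed measuring this risk by the divergence between the model's output distribution and that of a "safe" model which never saw $C$. A model for which this divergence is small for every $C$ is called *near access-free*.

Their main result [VKB23, Theorem 3.1] constructs such a model from any learning algorithm. Split the data in two, train a model on each part, and normalize either the pointwise minimum or the geometric mean of the two models. The minimum gives a guarantee in max-KL divergence, and the geometric mean gives one in KL divergence. The original proof is already short, and it is the simplest one we know of in the literature.

**Our contributions.** Let $q_1$ be the model that did not see $C$, let $q_2$ be the other, and let $p=\sqrt{q_1q_2}/Z$. Our entire proof of the KL guarantee is

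$$
\mathbb E_p\log\frac{p}{q_1}\;\le\;\log\sum\frac{p^2}{q_1}\;=\;\log\sum\frac{q_2}{Z^2}\;\le\;-2\log Z,
$$

with sums over the support of $p$. It has three advantages.

- *Fewer steps:* There is no second divergence, no appeal to the nonnegativity of KL, and no identity for a sum of divergences. The whole argument is as long as the textbook proof of nonnegativity, which the original uses as one of its steps.
- *One quantity for both cases:* The likelihood ratio $p/q_1$ is at most $1/Z$ everywhere for the minimum, and at most $1/Z^2$ on average for the geometric mean.
- *A stronger conclusion:* The second expression above is the Rényi divergence of order two. Bounding it controls the probability of copying without the concentration hypothesis of [VKB23, Lemma 2.3].

For the max-KL case we keep the idea of [VKB23] and only condense the calculation.

**Organization.** Section 2 fixes the definitions. Section 3.1 proves the main theorem, and Sections 3.2 and 3.3 treat its variants, whose proofs are in the appendix. Section 4 describes earlier work, and Section 5 asks how much further the proof could be simplified.

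**Note / Disclaimer.** The definition of near access-freeness, the algorithms, and the statements of Theorems 3.1 and 3.5 and Lemma 3.6 are due to [VKB23]. Our subject is their proofs, and we make no legal claims.

## 2 Near Access-Free Models

A learning algorithm $\mathcal A$ maps a dataset $\mathcal D$ to a model $p$. The model assigns to each prompt $x$ a distribution $p(\cdot|x)$ on a finite or countable set $\mathcal Y$. Let $\mathcal C$ be the set of protected works. A function $\mathsf{safe}$ assigns to each $C\in\mathcal C$ a model $\mathsf{safe}_C$ trained without $C$.

**Definition 2.1** ([VKB23]). Given a divergence $\Delta$, a model $p$ is *$k_x$-near access-free* ($k_x$-NAF) on prompt $x$, with respect to $\mathcal C$, $\mathsf{safe}$ and $\Delta$, if

$$
\Delta\big(p(\cdot|x)\,\|\,\mathsf{safe}_C(\cdot|x)\big)\le k_x\qquad\text{for all }C\in\mathcal C.
$$

All our statements concern one arbitrary prompt, so we fix $x$ and write $p(y)$ for $p(y|x)$.

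**Divergence measures.** Logarithms are in base 2. The max-KL, KL and order-two Rényi divergences are

$$
\Delta_{\max}(p\|q)=\sup_{y:\,p(y)>0}\log\frac{p(y)}{q(y)},\qquad
\Delta_{\mathrm{KL}}(p\|q)=\mathbb E_p\log\frac pq,\qquad
\Delta_2(p\|q)=\log\mathbb E_p\frac pq .
$$

The total variation and squared Hellinger distances are

$$
\mathsf{TV}(p,q)=\tfrac12\sum_y|p(y)-q(y)|,\qquad \mathsf H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}.
$$

The only tool in the main proof is Jensen's inequality for the logarithm: if $L$ is a positive random variable with finite mean, then $\mathbb E\log L\le\log\mathbb EL$. To verify it, take expectations in $\ln t\le t-1$ at $t=L/\mathbb EL$.

## 3 Guarantees for Copyright Protection

Assume for now that each protected work occurs in at most one datapoint. Partition $\mathcal D$ into $\mathcal D_1$ and $\mathcal D_2$, and let $q_i=\mathcal A(\mathcal D_i)$. Each $C$ is absent from some $\mathcal D_i$, and the function *sharded-safe* maps $C$ to the corresponding $q_i$.

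### 3.1 The CP-Δ Algorithm

The algorithm CP-Δ returns the model

$$
p(y)=\begin{cases}\min\{q_1(y),q_2(y)\}/Z&\text{if }\Delta=\Delta_{\max},\\[2pt] \sqrt{q_1(y)q_2(y)}/Z&\text{if }\Delta=\Delta_{\mathrm{KL}},\end{cases}
$$

where $Z$ is the normalizing constant. We assume $Z>0$. Otherwise $q_1$ and $q_2$ have disjoint supports, the model is undefined, and both bounds below are infinite.

**Theorem 3.1** (CP-Δ; [VKB23, Theorem 3.1]). *The model $p$ is $k_x$-NAF with respect to $\mathcal C$, sharded-safe and $\Delta$, for*

$$
k_x=\begin{cases}-\log\big(1-\mathsf{TV}(q_1,q_2)\big)&\text{if }\Delta=\Delta_{\max},\\[2pt] -2\log\big(1-\mathsf H^2(q_1,q_2)\big)&\text{if }\Delta=\Delta_{\mathrm{KL}}.\end{cases}
$$

Neither bound can be lowered in general, as the following example shows.

**Example 3.2.** Let the safe model $q_1$ give an output $y_0$ probability $a\in(0,1)$, and let $q_2$ always output $y_0$. Both versions of $p$ then always output $y_0$, so both divergences from $q_1$ equal $\log(1/a)$. Since $1-\mathsf{TV}=a$ and $1-\mathsf H^2=\sqrt a$, both bounds are attained.

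**Proof of Theorem 3.1.** Fix $C$. By symmetry, suppose its safe model is $q_1$.

For $\Delta_{\max}$, we have $p\le q_1/Z$, so $\Delta_{\max}(p\|q_1)\le-\log Z$, where

$$
Z=\sum_y\min\{q_1,q_2\}=\sum_y\frac{q_1+q_2-|q_1-q_2|}{2}=1-\mathsf{TV}(q_1,q_2).\tag{1}
$$

For $\Delta_{\mathrm{KL}}$, we have $Z=1-\mathsf H^2(q_1,q_2)$ by definition. Jensen's inequality and $p^2=q_1q_2/Z^2$ give

$$
\Delta_{\mathrm{KL}}(p\|q_1)\le\log\sum_{y:\,p(y)>0}\frac{p(y)^2}{q_1(y)}=\log\sum_{y:\,p(y)>0}\frac{q_2(y)}{Z^2}\le-2\log Z.\tag{2}
$$

∎

This completes the proof of the main theorem. The rest of the section gives consequences and variants.

**Corollary 3.3** (Order two). *The geometric-mean model satisfies the bound of Theorem 3.1 with $\Delta_2$ in place of $\Delta_{\mathrm{KL}}$, with equality if $q_1$ and $q_2$ have the same support. Moreover, for every $C\in\mathcal C$ and every event $\mathcal E$,*

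$$
p(\mathcal E)\le\frac{\sqrt{\mathsf{safe}_C(\mathcal E)}}{1-\mathsf H^2(q_1,q_2)}.
$$

*Proof.* The second expression in (2) is $\Delta_2(p\|q_1)$, and the last step of (2) is an equality when the supports agree. By Cauchy–Schwarz, $p(\mathcal E)^2\le q_1(\mathcal E)\,\mathbb E_p[p/q_1]\le q_1(\mathcal E)/Z^2$. ∎

**Bounded degradation.** Identity (1) holds for any two distributions. It therefore also limits the loss in quality, replacing three separate total variation calculations in [VKB23].

**Lemma 3.4.** *Let $r$ be a distribution, and let $w$ be a function with $0\le w\le r$ and total mass $Z>0$. Then $\mathsf{TV}(w/Z,r)\le1-Z$.*

*Proof.* Since $Z\le1$, we have $w\le\min\{w/Z,r\}$. Sum over $y$ and apply (1). ∎

Taking $w=\min\{q_1,q_2\}$ and $r=q_i$ gives $\mathsf{TV}(p,q_i)\le\mathsf{TV}(q_1,q_2)$ for the minimum model. Together with (2), which holds for either index, this proves [VKB23, Lemma 3.4].

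### 3.2 The Black-Box Algorithms

Now let $p$ be any model and $k\ge0$ a threshold. Let $\mathcal V$ be a finite set of models containing every $\mathsf{safe}_C$, and put

$$
\mu(y)=\min_{q\in\mathcal V}q(y),\qquad d=\sum_y\big(p(y)-\mu(y)\big)_+,
$$

where $t_+=\max\{t,0\}$. The two black-box algorithms of [VKB23] draw samples $y\sim p$ until one is accepted:

- *CP-k* accepts $y$ if $p(y)\le2^k\mu(y)$.
- *smooth-CP-k* accepts $y$ with probability $\min\{1,2^k\mu(y)/p(y)\}$.

Let $\nu$ be the probability that a round accepts, and let $p_k$ be the output distribution.

**Theorem 3.5** ([VKB23, Theorems 3.5 and 3.6]). *For either algorithm, if $\nu>0$, then:*

1. *$p_k$ is $(k+\log(1/\nu))$-NAF with respect to $\mathsf{safe}$ and $\Delta_{\max}$;*
2. *$\mathsf{TV}(p_k,p)\le1-\nu$;*
3. *the expected number of rounds is $1/\nu$, each using one sample and $|\mathcal V|+1$ probability evaluations.*

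*If $d<1$, then smooth-CP-k has $\nu\ge1-d$, and CP-k has $\nu\ge(1-d)/(1+d)$ whenever $k\ge\log(2/(1-d))$.*

### 3.3 Works Occurring in Several Datapoints: The $m>1$ Case

If each work occurs in at most $m$ datapoints, train $q_1,\dots,q_{m+1}$ on $m+1$ disjoint shards. Every work misses some shard, and sharded-safe returns the model of that shard. The algorithm returns $p=\min_iq_i/Z$ for $\Delta_{\max}$, and $p=(q_1\cdots q_{m+1})^{1/(m+1)}/Z$ for $\Delta_{\mathrm{KL}}$. The proof of Theorem 3.1 extends to this setting by averaging the $m$-th root of the likelihood ratio.

**Lemma 3.6** ([VKB23, Lemma 3.8]). *If $Z>0$, then $p$ is $k_x$-NAF with respect to sharded-safe, with $k_x=-\log Z$ for $\Delta_{\max}$ and $k_x=-(m+1)\log Z$ for $\Delta_{\mathrm{KL}}$.*

## 4 Related works

The closest work is [VKB23]. Its proof of the KL case derives the identity

$$
\Delta_{\mathrm{KL}}(p\|q_1)+\Delta_{\mathrm{KL}}(p\|q_2)=-2\log Z\tag{3}
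$$

and uses nonnegativity to bound each term by the sum. Identity (3) is the equality case, at order $1/2$, of the variational formula for Rényi divergence [vEH14, Ana17]. The theorem, or one of its halves, is quoted from [VKB23] by Golatkar et al. [GAZ+24], Chen et al. [CKOX24] and Cohen [Coh25]. Cohen also shows that NAF models can permit verbatim copying under repeated or data-dependent prompts. Our proof does not affect that limitation.

Abad et al. [ADPY24] and He et al. [HHY+26] design other ways of combining models, motivated by NAF. Vijayavallabh [Vij26] examines what a divergence budget of each Rényi order implies about the probability of copying.

Our ingredients are classical. Identity (1) is usually attributed to Scheffé. The inequality $\Delta_{\mathrm{KL}}\le\Delta_2$ appears in [GS02, vEH14], and the passage from Rényi bounds to event bounds is standard in differential privacy [Mir17]. The cancellation in (2) is familiar in Monte Carlo estimation, where it expresses the error of the geometric bridge estimator through the Hellinger distance [MW96]. We claim only their use in proving near access-freeness, which we have not seen elsewhere.

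## 5 Discussion

The two proofs of the KL case reach the same inequality: by (3), the total slack in (2) is exactly the divergence that [VKB23] discard. The simplification is that this divergence never has to be introduced, shown to be nonnegative, or combined with the first.

The one remaining tool cannot be avoided, in the sense that the theorem implies it. Let $\pi$ be a distribution with full support on a finite set. Let $L$ be a positive function, scaled so that $\mathbb E_\pi[1/L]=1$, and set

$$
q_1=\pi/L,\qquad q_2=\pi L/\mathbb E_\pi L.
$$

The geometric-mean model is then $p=\pi$, with $Z^{-2}=\mathbb E_\pi L$. Theorem 3.1 reads $\mathbb E_\pi\log L\le\log\mathbb E_\pi L$, an inequality unaffected by scaling $L$. So every proof of the theorem establishes Jensen's inequality for the logarithm on finite sets. Ours uses that inequality once, followed by one cancellation.

## Appendix A: Proofs for Sections 3.2 and 3.3

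**Proof of Theorem 3.5.** A single round outputs $y$ with probability $w(y)$, where

$$
w=p\cdot\mathbf 1[p\le2^k\mu]\ \text{ for CP-k},\qquad w=\min\{p,2^k\mu\}\ \text{ for smooth-CP-k}.
$$

Thus $\nu=\sum_yw(y)$ and $p_k=w/\nu$. In both cases $w\le2^kq$ for every $q\in\mathcal V$, which gives item 1. Also $w\le p$, so Lemma 3.4 gives item 2. The number of rounds is geometric with parameter $\nu$, which gives item 3.

For smooth-CP-k, summing $p-w=(p-2^k\mu)_+\le(p-\mu)_+$ gives $1-\nu\le d$.

For CP-k, we have $(1-2^{-k})(p-w)\le(p-\mu)_+$. Indeed, the left side vanishes on accepted outputs, while rejected outputs have $w=0$ and $\mu<2^{-k}p$. Summing gives $(1-2^{-k})(1-\nu)\le d$. The hypothesis on $k$ says that $1-2^{-k}\ge(1+d)/2$, so $\nu\ge1-2d/(1+d)=(1-d)/(1+d)$. ∎

**Proof of Lemma 3.6.** By symmetry, suppose the safe model is $q_1$. For $\Delta_{\max}$, use $p\le q_1/Z$. For $\Delta_{\mathrm{KL}}$, Jensen's inequality gives

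$$
\Delta_{\mathrm{KL}}(p\|q_1)\le m\log\mathbb E_p\Big[\Big(\frac p{q_1}\Big)^{1/m}\Big]
=m\log\sum_{y:\,p(y)>0}\frac{(q_2\cdots q_{m+1})^{1/m}}{Z^{(m+1)/m}}\le-(m+1)\log Z.
$$

The last step holds because $(q_2\cdots q_{m+1})^{1/m}\le(q_2+\dots+q_{m+1})/m$, and the right side sums to 1 over $\mathcal Y$. ∎
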